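# Lipschitz continuity cannot be weakened for the adaptive operator extrapolation method in $L_p[0,1]$, $1<p<2$, and in non-Hilbert spaces $\ell_2(F)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive operator extrapolation method solves the inclusion $0\in(A+B)x$, with $A$ maximal monotone and $B$ monotone, without using a Lipschitz constant of $B$. It is shown that the Lipschitz property itself is nevertheless needed. The space is $L_p[0,1]$, $1<p<2$, or $\ell_2(F)$, where $F$ is finite-dimensional, smooth, 2-uniformly convex and not Euclidean. For every concave modulus of continuity weaker than Lipschitz, a solvable inclusion and initial data are constructed such that $B$ has this modulus and the iterates have a weak partial limit that is not a solution. A weaker conclusion survives. In $L_p$ of dimension at least two, $1<p<2$, some weak partial limit is a solution for all solvable problems with $\nu$-Hölder $B$ exactly when $\nu\ge1/2$ and $\nu>2-p$.

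**Keywords:** maximal monotone operator, operator inclusion, operator extrapolation, adaptability, modulus of continuity, counterexample, 2-uniformly convex Banach space

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. The problem of interest is

$$\text{find } x\in E:\quad 0\in(A+B)x, \tag{1}$$

where $A:E\to2^{E^*}$ is maximal monotone and $B:E\to E^*$ is monotone and continuous.

For Lipschitz $B$ in a Hilbert space, (1) can be solved by Tseng's method [2]. It can also be solved, with one new value of $B$ per step, by the method of Malitsky and Tam [3]:

$$x_{n+1}=(I+\lambda A)^{-1}\big(x_n-\lambda Bx_n-\lambda(Bx_n-Bx_{n-1})\big).$$

Their step size bound is sharp [4]. Denysov and Semenov [1] studied an adaptive version in 2-uniformly convex and uniformly smooth spaces. Their proof shows that for Lipschitz $B$ all weak partial limits of the iterates solve (1). If the duality mapping is sequentially weakly continuous, the iterates converge weakly.

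The adaptive rule makes sense for every continuous $B$, and several related methods do tolerate weaker assumptions. In Hilbert space, a line search version of operator extrapolation converges for uniformly continuous $B$ [5], and a self-adaptive Tseng method has been analysed for such operators [6]. In Euclidean space, other step rules without line search cover locally Lipschitz variational inequalities [7] and convex functions with locally Hölder gradients [8].

We show that the theorem of [1] extends to no weaker modulus of continuity, not even $t\log\log(1/t)$ near zero. Theorem 1 proves this in $L_p[0,1]$, $1<p<2$, and in $\ell_2(F)$ for every finite-dimensional, smooth, 2-uniformly convex, non-Euclidean $F$. The latter spaces satisfy all hypotheses of [1] and can be arbitrarily close to Hilbert space. In the examples $B$ is the gradient of a convex function of two coordinates, while $A$ is a general maximal monotone operator.

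The iterates slow down, the step size drops, and then the iterates accelerate and return to the same region. This repeats forever with a small total loss of energy. The closest phenomenon known to us is the arbitrarily slow last-iterate convergence of optimistic methods with non-Euclidean regularizers [9]. In our examples convergence fails altogether.

Sections 2 and 3 contain the background and the algorithm. The counterexample is built in Section 4. Section 5 studies when at least one weak partial limit is a solution.

## 2. Preliminaries

Throughout, $E$ is 2-uniformly convex and uniformly smooth. The normalized duality mapping $J$ is then a homogeneous bijection onto $E^*$, uniformly continuous on bounded sets. For some $\mu\ge1$,

$$D(x,y):=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2\ge\mu^{-1}\|x-y\|^2,$$

and hence $\|x-y\|\le\mu\|Jx-Jy\|_*$ [1, 10]. The operator $A+B$ in (1) is maximal monotone [11]. Consequently, if $x_n\rightharpoonup x$, $u_n\in(A+B)x_n$ and $\|u_n\|_*\to0$, then $x$ solves (1).

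A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. The ratio $\omega(t)/t$ is nonincreasing, so either $\omega(t)=O(t)$ or $\omega(t)/t\to\infty$ as $t\to0$.

We call the following spaces *model spaces* and attach an exponent $r$ to each:

- $L_p[0,1]$ with $1<p<2$, and $r=p$;
- $\ell_2(F)$ with $F$ finite-dimensional, smooth, 2-uniformly convex and not Euclidean, and $r=2$.

In $\ell_2(F)$ the mapping $J$ acts coordinatewise. So it is sequentially weakly continuous, and the constant $\mu$ of $F$ serves for $\ell_2(F)$. Uniform smoothness follows by duality from [12].

A model space is isometric to the $\ell_r$-sum of countably many copies of itself, which we call *blocks*. The mapping $jx=\|x\|^{r-2}Jx$ is the derivative of $\|x\|^r/r$ and acts blockwise.

**Lemma 1.** Let $E$ be a model space and $H$ a separable Hilbert space.

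(i) There is a bilinear map $\otimes:H\times E\to E$ with $\|f\otimes x\|=\|f\|\|x\|$ and
$$\langle j(f\otimes x),g\otimes y\rangle=\|f\|^{r-2}(f,g)\langle jx,y\rangle\qquad(f\ne0).$$

(ii) There are unit vectors $v,w\in E$ with $\langle jv,w\rangle=0$ and $\langle jw,v\rangle\ne0$.

**Proof.** (i) Take $H=\ell_2$. For $r=2$ put $f\otimes x=(f_ix)_i$. For $r=p$ use the classical Gaussian embedding. Let $\Gamma_f=\sum f_i\Gamma_i$, where the $\Gamma_i$ are independent centred Gaussian variables of $L_p$-norm one, and put $f\otimes x=\Gamma_f(s)x(t)\in L_p([0,1]^2)\cong E$. The formula follows from $\mathbb E(\Gamma_g\mid\Gamma_f)=(f,g)\|f\|^{-2}\Gamma_f$.

(ii) Fix a unit vector $e$. For $r=p$ normalize $v=(e,e,e)$ and $w=(2e,-e,-e)$. For $r=2$ there are $x,y$ with $\langle Jx,y\rangle\ne\langle Jy,x\rangle$, since otherwise this form would be an inner product generating the norm. Normalize $v=(x,e)$ and $w=(y,-\langle Jx,y\rangle e)$. ∎

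## 3. Algorithm

We say that (1) is *of class $\omega$* if:

- $A$ is maximal monotone;
- $B$ is monotone and $\|Bx-By\|_*\le L\omega(\|x-y\|)$ for some $L>0$ and all $x,y$;
- the set $(A+B)^{-1}0$ is nonempty.

**Algorithm 1** ([1]). Take $x_0,x_1\in E$, $\lambda_0,\lambda_1>0$ and $\tau\in(0,\frac1{2\mu})$. For $n\ge1$ compute

$$x_{n+1}=(J+\lambda_nA)^{-1}\big(Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1})\big),$$

$$\lambda_{n+1}=\begin{cases}\min\Big\{\lambda_n,\ \tau\dfrac{\|x_{n+1}-x_n\|}{\|Bx_{n+1}-Bx_n\|_*}\Big\},&Bx_{n+1}\ne Bx_n,\\ \lambda_n,&\text{otherwise.}\end{cases}$$

We omit the stopping test $x_{n-1}=x_n=x_{n+1}$, after which the sequence is constant.

## 4. Proof of non-convergence

In this section $E$ is a model space. We construct the iterates first and the operators afterwards. The iterates follow a slowly shrinking helix at varying speed. Changes of speed and returns to the same region both violate monotonicity. We cancel these violations using the asymmetry of $\langle jx,y\rangle$.

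The helix is a screw line in the sense of von Neumann and Schoenberg [13]. Fix $\zeta\in C_c^\infty(0,1)$ with $\|\zeta'\|_2=1$. In $L_2(\mathbb R)$ put

$$Z(t)=\zeta(\cdot-t),\qquad Y(t)=Z'(t),\qquad \kappa(t-s)=(Y(t),Y(s)).$$

The function $\kappa$ is smooth, even and supported in $[-1,1]$. Also $\int\kappa=0$, $\kappa''(0)<0$, and $\kappa(h)<\kappa(0)=1$ for $h\ne0$.

Call $G:\mathbb R\to\mathbb R$ *representable* if for every finite $T\subset\mathbb R$ there is $\Gamma:T\to E$ with $\langle j\Gamma(t),\Gamma(s)\rangle=G(t-s)$ for $t,s\in T$.

**Lemma 2.** There is a representable $G\in C_c^\infty(\mathbb R)$ with

$$G'(h)+G'(-h)=-h\kappa'(h). \tag{2}$$

**Proof.** For fixed $T$ the matrices $(\langle j\Gamma(t),\Gamma(s)\rangle)$ form a convex cone, because they can be added in separate blocks. In finite dimensions, the mean of a function with values in a convex set belongs to that set. Hence

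$$G_0(h)=\int\langle j\gamma(t),\gamma(t-h)\rangle\,dt$$

is representable for every $\gamma\in C_c^\infty(\mathbb R;E)$. We have $G_0\in C_c^\infty$ and $G_0'(0)=-\int(\|\gamma\|^r/r)'=0$.

We claim that $G_0'''(0)\ne0$ for some $\gamma$. Suppose not. Fix $x,y\in E$ and put $\varphi(s)=\|x+sy\|^r/r$. Take $\gamma(t)=\eta(t)(x+f(Mt)y)$, where $\eta\ge0$ is a bump function and $f$ is smooth and $2\pi$-periodic. Dividing $\int\langle j\gamma,\gamma'''\rangle=0$ by $M^3$ and letting $M\to\infty$ gives

$$\int_0^{2\pi}\varphi'(f)f'''=0.$$

Constants may be added to $f$, so this also holds for every mollification $\tilde\varphi$ of $\varphi$. Two integrations by parts give $\int_0^{2\pi}\tilde\varphi'''(f)f'^3=0$. Take $f=s+\epsilon f_0$ with $f_0'=\cos t+\cos2t$ and let $\epsilon\to0$. Since $\int_0^{2\pi}f_0'^3\ne0$, we get $\tilde\varphi'''(s)=0$.

Thus $\varphi$ is a polynomial of degree at most two. For $r=p$ this fails when $x=0\ne y$. For $r=2$ the leading coefficient must be $\|y\|^2/2$, which gives the parallelogram law. Both cases are contradictions, so the claim holds.

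After a dilation of $G_0$, its odd part has the form $o_0(h)=h^3e_0(h)$ with $e_0$ smooth and nonzero on $[-2,2]$. The function $o(h)=-\frac12\int_0^ht\kappa'(t)\,dt$ is odd, is $O(h^3)$ at zero, and is supported in $[-1,1]$ because $\int\kappa=0$. So $o=Qo_0$ with $Q\in C_c^\infty$ even.

Splitting the Fourier transform of $Q$ into positive and negative parts gives $Q=Q_+-Q_-$, with $Q_\pm$ smooth, real, even and positive definite. By Lemma 1(i), multiplication by such a function preserves representability. Therefore

$$G(h)=G_0(h)Q_+(h)+G_0(-h)Q_-(h)$$

is representable. Its odd part is $o$, which gives (2). ∎

Fix $R\ge1$ with $\operatorname{supp}G\subset[-R,R]$. Fix two smooth cutoffs, built from $e^{-1/t}$ in the usual way:

- $\chi:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$;
- $\psi:\mathbb R\to[0,\frac12]$ is even, nonincreasing on $[0,\infty)$, equal to $\frac12$ on $[-\frac12,\frac12]$ and zero outside $(-1,1)$.

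We choose them so that all positive powers of $\chi$ and $|\psi'|$ are smooth.

**The speed.** Let $N$ be large. For $k\ge1$ put $N_k=4^kN$ and $\Lambda_k=N_k^{-2}$, and let $M_k\ge100N_k$. The constants $C$, and those in $O(\cdot)$ and $\asymp$, do not depend on $N$, $k$ or the sequence $(M_k)$.

Define peaks $P_k$ and valleys $V_k$ by $P_1=0$, $V_k=P_k+M_k$ and $P_{k+1}=V_k+M_k$. Let $\ell$ be the convolution of

$$t\mapsto\min_k\big(N_k+\min\{|t-P_k|,|t-V_k|\}\big)$$

with a fixed smooth probability density supported in $[-1,1]$. Its derivatives of positive order are bounded. On $[P_k,P_{k+1}]$ we have $\ell(t)\asymp N_k+\operatorname{dist}(t,\{P_k,V_k,P_{k+1}\})$. Put

$$\delta=\ell^{-3/2},\qquad \alpha(t)=\exp\Big(-\int_0^t\delta\Big).$$

Since $\int_0^\infty\delta\le C\sum N_k^{-1/2}$, we have $\alpha=1-O(N^{-1/2})$ on $[0,\infty)$.

For $t=P_k+x$, $0<x<M_k$, set

$$\beta(t)=-2\chi\Big(\frac x{N_k}-10\Big)\chi\Big(\frac{M_k-x}{N_k}-10\Big)\Big(\frac1x+\frac1{M_k-x}\Big).$$

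Extend $\beta$ to $[P_k,P_{k+1}]$ by odd reflection about $V_k$, and by zero to $t\le0$. The speed is $c(t)=\exp\int_0^t\beta\le1$. It equals $1$ within distance $2N_k$ of $P_k$, and it equals a constant $\sigma_k$ within distance $10N_k$ of $V_k$. Integration gives

$$c(P_k+x)\asymp\Big(\frac{N_k}{N_k+x}\cdot\frac{N_k+M_k-x}{N_k+M_k}\Big)^2,\qquad 0\le x\le M_k.$$

Hence $\sigma_k\to0$ as $M_k\to\infty$, and

$$C^{-1}\sigma_k\Lambda_k\ell^2\le c\le C\Lambda_k^{-1}\ell^{-2}\quad\text{on }[P_k,P_{k+1}]. \tag{3}$$

For $a>0$ and $i\ge0$, the formula for $\beta$ also gives

$$\big|(|\beta|^a)^{(i)}\big|\le C_{a,i}\,\ell^{-a-i}. \tag{4}$$

We always take the $M_k$ so large that $1/N\ge\sigma_1\ge\sigma_2\ge\dots$.

**The grid.** Put $t_1=0$ and $n_0=1$. Stage $k$ consists of the indices $n_{k-1}<n\le n_k$. In this stage define $t_n$ and $\lambda_{n-1}$ by

$$t_n-\Lambda_kc(t_n)=t_{n-1},\qquad \lambda_{n-1}=\frac{\Lambda_k}{1+\Lambda_k}.$$

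The stage ends at the first index $n_k$ with $t_{n_k}\ge V_k$. The equation for $t_n$ has a unique solution because $\Lambda_k|c'|<1$. Each stage is finite, and $0<t_n-t_{n-1}\le\Lambda_k$.

**The points.** Put $\psi_k(t)=\psi((t-P_k)/N_k)$ and $S_k=\frac14+\sum_{1\le i<k}N_i^{-1}$. In $H=L_2(\mathbb R)\oplus L_2(\mathbb R)$ consider the unit vector

$$y(t)=\Big(\sum_k\psi_k(t)Y(t-P_k),\ \Big(1-\sum_k\psi_k(t)^2\Big)^{1/2}Y(t)\Big).$$

Its first component is the same at every peak. We define $X(t)\in E$ by listing its blocks.

1. *Return blocks.* Block $0$ contains $4^{-1/r}y(t)\otimes w$. Block $k\ge1$ contains
$$N_k^{-1/r}\Big[\chi\Big(\frac{t-P_k}{N_k}-2\Big)\,y(t)\otimes w+\frac{S_k}{\langle jw,v\rangle}\,\psi'\Big(\frac{t-P_k}{N_k}\Big)\,(Z(t-P_k),0)\otimes v\Big].$$
The two terms are never nonzero at the same time.
2. *Speed blocks.* Each interval $[P_k,V_k]$ and $[V_k,P_{k+1}]$ has its own block, which is zero outside that interval. At the finitely many grid points of the interval it contains $|\beta(t)|^{1/r}\Gamma(t)$. Here $\Gamma$ represents $G(\pm h)$, with the sign of $\beta$ on that interval.
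3. *A constant block* contains $N^{-1/r}w$.
4. *A reserve block* contains $a(t)\,(0,Y(t))\otimes w$, with $a(t)>0$ chosen below.
5. *An empty block* contains $0$.

For real $t,s$, let $K_0(t,s)$ be the sum of the contributions of all blocks to $\langle jX(t),X(s)\rangle$. Off the grid, the contribution of a speed block is defined as $|\beta(t)|^{1-1/r}|\beta(s)|^{1/r}G(\pm(t-s))$ for $t,s$ in its interval, and as zero otherwise.

Choose $a(t)$ so that $K_0(t,t)=1$. Then $a^r=\frac34-O(1/N)$, the function $K_0$ is smooth, and $\|X(t_n)\|=1$. Finally put

$$x_n=\alpha(t_n)X(t_n),\qquad u_n=\frac{Jx_{n-1}-Jx_n}{\lambda_{n-1}},\qquad \Phi(n,m)=\langle u_n-u_m,x_n-x_m\rangle.$$

**Lemma 3.** There is a constant $C_0$ such that, for large $N$ and all $2\le n<m$, we have $\Phi(n,m)\ge0$ and

$$\Phi(n,m)\ge C_0^{-1}\Lambda_k\sigma_k\min\{t_m-t_n,1\}\quad\text{whenever }n\le n_k<m. \tag{5}$$

**Proof.** Put $K(t,s)=\alpha(t)\alpha(s)K_0(t,s)$ and

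$$W_k(t,s)=\Lambda_k^{-1}\big[K(t,s)-K(t-\Lambda_kc(t),s)\big].$$

Since $J=j$ on the unit sphere, $K(t_n,t_m)=\langle Jx_n,x_m\rangle$. So for $n$ in stage $k$,

$$\langle u_n,x_m\rangle=-(1+\Lambda_k)W_k(t_n,t_m). \tag{6}$$

Write $h=t_m-t_n$ and $\varepsilon_n=c(t_n)\delta(t_n)$.

*Step 1: local expansion.* Let $n$ be in stage $k$, and mark values at $t_n$ by a star. We work on the square $|t-t_n|,|s-t_n|\le R+3$, and at first $O(\cdot)$ refers to the $C^4$ norm there.

The factor multiplying $\kappa(t-s)$ in $(y(t),y(s))$ is the cosine of an angle that is $O(\ell_*^{-1})$. Hence $(y(t),y(s))=\kappa(t-s)+O(\ell_*^{-2})$.

Apart from $a$, at most one scalar amplitude in the list of blocks varies on the square. Its coefficient in $K_0$ has size $O(\ell_*^{-1})$ and differs from its value at $(t_n,t_n)$ by $O(\ell_*^{-2})$. This follows from (4) or from the scaling of the cutoffs. Consequently $a=a_*+O(\ell_*^{-2})$ too. Therefore

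$$K_0(t,s)=K_1(t-s)+O(\ell_*^{-2}),\qquad K_1=\kappa+O(\ell_*^{-1}),$$

where $K_1$ is the sum of an even function and $|\beta_*|G(\pm\,\cdot)$. By (2),

$$K_1'(t-s)+K_1'(s-t)=-\beta_*(t-s)\kappa'(t-s). \tag{7}$$

Expanding $c$ and $\alpha$ gives

$$c(t)=c_*\big[1+\beta_*(t-t_n)+O(\ell_*^{-2})\big],$$

$$K(t,s)=\alpha_*^2\big[K_1(t-s)-\delta_*(t+s-2t_n)\kappa(t-s)+O(\ell_*^{-2})\big].$$

Now use the $C^2$ norm on the square of half-side $R+2$. For $i=k,k+1$, Taylor's formula gives

$$W_i(t,s)=c(t)\,\partial_1K(t,s)+O(\Lambda_kc_*^2). \tag{8}$$

By (3), $\Lambda_kc_*=O(\ell_*^{-2})$. With $K_1'$, $\kappa$ and $\kappa'$ evaluated at $t-s$, we obtain

$$\frac{W_k(t,s)}{\alpha_*^2c_*}=K_1'+\beta_*(t-t_n)\kappa'-\delta_*\kappa-\delta_*(t+s-2t_n)\kappa'+O(\ell_*^{-2}). \tag{9}$$

Add the same expression with $t$ and $s$ interchanged. Since $\kappa'$ is odd, (7) yields

$$T(t,s):=W_k(t,s)+W_k(s,t)=\alpha_*^2c_*\big[-2\delta_*\kappa(t-s)+O(\ell_*^{-2})\big]. \tag{10}$$

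Note that $\ell_*^{-2}=O(N^{-1/2})\delta_*$. In particular, by (6),

$$\langle u_n,x_n\rangle=\varepsilon_n\big(1+O(N^{-1/2})\big). \tag{11}$$

*Step 2: the case $h\le R+1$.* Put

$$\Phi_0=T(t_n,t_m)-\tfrac12T(t_n,t_n)-\tfrac12T(t_m,t_m)=-\tfrac12\iint_{[t_n,t_m]^2}\partial_1\partial_2T.$$

By (10), for large $N$,

$$\Phi_0=\alpha_*^2c_*\big[2\delta_*(1-\kappa(h))+O(\ell_*^{-2})h^2\big]\ge C^{-1}\varepsilon_nh^2.$$

If $m$ is also in stage $k$, then $\Phi(n,m)=(1+\Lambda_k)\Phi_0$. Otherwise $m$ is in stage $k+1$, and $c_*=\sigma_k$, $\ell_*\asymp N_k$. By (6) and (8),

$$\Phi(n,m)=(1+\Lambda_{k+1})\Phi_0+(\Lambda_k-\Lambda_{k+1})\big[W_k(t_n,t_m)-W_k(t_n,t_n)\big]+O(\Lambda_k\sigma_k^2h).$$

By (9) the bracket equals $\alpha_*^2\sigma_k(-\kappa'(h)+O(h/N))$. As $\kappa''(0)<0$, it is at least $\sigma_k(C^{-1}h-Ch^2)$. The negative terms are absorbed because $\sigma_k\le1/N$ and $\Lambda_k\sigma_k=O(N^{-1/2})\varepsilon_n$. Thus

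$$\Phi(n,m)\ge C^{-1}(\varepsilon_nh^2+\Lambda_k\sigma_kh).$$

This proves (5) when $h\le R+1$.

*Step 3: the case $h>R+1$.* We have

$$\Phi(n,m)=\langle u_n,x_n\rangle+\langle u_m,x_m\rangle-\langle u_n,x_m\rangle-\langle u_m,x_n\rangle.$$

The constant block contributes $O((\varepsilon_n+\varepsilon_m)/N)$ to the last two terms. The other blocks contribute nothing unless $t_n$ and $t_m$ lie within distance $1$ of $\operatorname{supp}\psi_k$ and $\operatorname{supp}\psi_l$, respectively, for some $k<l$.

Let $t,s$ be within distance $2$ of these supports, and put $d=(t-P_k)-(s-P_l)$. If $t\in\operatorname{supp}\psi_k$ and $|d|\le1$, then $\psi_l(s)=\frac12$. Apart from the constant block, only the return blocks $0,\dots,k$ contribute. With $\tilde K=K_0-1/N$, Lemma 1 gives

$$\begin{aligned}\tilde K(t,s)&=\tfrac12S_k\,\psi_k(t)\kappa(d),\\ \tilde K(s,t)&=\tfrac12S_k\big[\psi_k(t)\kappa(d)+\psi_k'(t)\,(Y(s-P_l),Z(t-P_k))\big].\end{aligned} \tag{12}$$

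The last inner product has $s$-derivative $-\kappa(d)$. Hence

$$\partial_t\tilde K(t,s)+\partial_s\tilde K(s,t)=0.$$

Here $c(t)=c(s)=1$, $|\tilde K|\le\frac14$, and the derivatives of $\tilde K$ are bounded. By (6) and Taylor's formula, the contribution of $\tilde K$ to $-\langle u_n,x_m\rangle-\langle u_m,x_n\rangle$ is

$$-\alpha(t_n)\alpha(t_m)\big[\varepsilon_n\tilde K(t_n,t_m)+\varepsilon_m\tilde K(t_m,t_n)\big]+O(\Lambda_k).$$

Moreover $\Lambda_k=O(N^{-1/2})\varepsilon_n$ here. Together with (11), this gives $\Phi(n,m)\ge\frac12(\varepsilon_n+\varepsilon_m)$ for all pairs with $h>R+1$.

Finally, (3) and the monotonicity of $(\sigma_k\Lambda_k)$ give $\varepsilon_n\ge C^{-1}\sigma_k\Lambda_k$ for every $k$ with $n\le n_k$. This completes the proof of (5). ∎

We can now prove the main result.

**Theorem 1.** Let $E$ be a model space, $\tau\in(0,\frac1{2\mu})$, and let $\omega$ be a modulus. The following are equivalent:

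(a) $\omega(t)=O(t)$ as $t\to0$;

(b) for every problem of class $\omega$ and all initial data, every weak partial limit of the sequence generated by Algorithm 1 solves (1).

If (a) fails, there is a counterexample to (b) in which the sequence is bounded and does not converge weakly, and $B$ is the gradient of a convex function of two linear functionals.

**Proof.** The implication (a)⇒(b) is contained in the proof of [1, Theorem 1], where weak continuity of $J$ is used only for uniqueness of the limit.

Suppose $\omega(t)/t\to\infty$. Fix $N$ as in Lemma 3. Constants may now depend on $N$, but not on $(M_k)$. Put $x_0=x_1$ and $\lambda_0=\lambda_1$.

*The operator $B$.* Near $V_k$ all amplitudes are constant and the speed blocks vanish, so $\alpha(t)X(t)$ is Lipschitz there. Hence

$$0<\|x_n-x_{n-1}\|\le C\Lambda_k\sigma_k\quad\text{for }n=n_k-1,\ n_k. \tag{13}$$

Let $e\in E^*$ be the functional $jw$ on the empty block, and let $f$ be $N^{1/r}jw$ on the constant block. Then $\langle e,x_n\rangle=0$ and $\langle f,x_n\rangle=\alpha(t_n)$. For numbers $\vartheta_k\in(0,1)$ put

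$$f_k=e+\vartheta_kf,\qquad g_k=\frac{\tau\|x_{n_k}-x_{n_k-1}\|}{\lambda_{n_k}\|f_k\|_*}.$$

We have $1\le\|f_k\|_*\le C$. By (13), $g_k\le C\sigma_k$ for any choice of $\vartheta_k$. So we can fix $\vartheta_k$, independently of $(M_k)$, such that

$$17g_k\vartheta_k\le2^{-k}C_0^{-1}\Lambda_k\sigma_k. \tag{14}$$

The interval $I_k=[\vartheta_k\alpha(t_{n_k}),\vartheta_k\alpha(t_{n_k-1})]$ has length at least $\theta_k\sigma_k$, where $\theta_k=C^{-1}\vartheta_kN_k^{-3/2}\Lambda_k$ does not depend on $(M_k)$. Now choose the $M_k$ so large that also

$$\sigma_k\le2^{-k}\omega(\theta_k\sigma_k),\qquad \|u_{n_k-1}\|_*\le1/k. \tag{15}$$

The first condition can be met because $\omega(t)/t\to\infty$. The second can be met by (13) and the uniform continuity of $J$ on the unit ball.

Let $\varphi_k$ be continuous, equal to $0$ to the left of $I_k$, affine on $I_k$, and equal to $g_k$ to the right of it. By concavity of $\omega$ and (15),

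$$|\varphi_k(s)-\varphi_k(s')|\le g_k\frac{\omega(|s-s'|)}{\omega(\theta_k\sigma_k)}\le C2^{-k}\omega(|s-s'|).$$

Also $\sum g_k<\infty$. Therefore

$$Bx=\sum_k\varphi_k(\langle f_k,x\rangle)f_k$$

satisfies $\|Bx-By\|_*\le C\omega(\|x-y\|)$. It is the gradient of a convex function of $\langle e,x\rangle$ and $\langle f,x\rangle$.

The difference $Bx_n-Bx_{n-1}$ equals $-g_kf_k$ for $n=n_k$ and vanishes for all other $n$. By the choice of $g_k$, the sequence $(\lambda_n)$ obeys the step size rule of Algorithm 1.

*The operator $A$.* For $n\ge2$ put

$$a_n=u_n-Bx_{n-1}-\frac{\lambda_{n-2}}{\lambda_{n-1}}(Bx_{n-1}-Bx_{n-2})=u_n-\sum_kb_k(n)g_kf_k.$$

Here $b_k(n)=1$ for $n\le n_k$, $b_k(n_k+1)\in(-16,0)$, and $b_k(n)=0$ for later $n$.

Let $n<m$. The difference $b_k(n)-b_k(m)$ is at most $17$ if $n\le n_k<m$, and is nonpositive otherwise. Also $0\le\alpha(t_n)-\alpha(t_m)\le\min\{t_m-t_n,1\}$. By (14) and Lemma 3,

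$$\langle a_n-a_m,x_n-x_m\rangle\ge\Phi(n,m)-\sum_{k:\,n\le n_k<m}2^{-k}\Phi(n,m)\ge0.$$

Let $A$ be any maximal monotone operator whose graph contains all $(x_n,a_n)$, $n\ge2$. By the definition of $a_{n+1}$,

$$Jx_{n+1}+\lambda_na_{n+1}=Jx_n-\lambda_nBx_n-\lambda_{n-1}(Bx_n-Bx_{n-1}).$$

So Algorithm 1 generates exactly the sequence $(x_n)$, which lies in the unit ball.

*Partial limits.* If $n$ is not of the form $n_k$ or $n_k+1$, then $u_n\in(A+B)x_n$. By (15), every weak partial limit of $(x_{n_k-1})$ solves (1). In particular, the problem is of class $\omega$.

Choose indices $m_l$ with $t_{m_l}-P_l\to0$, and let $\bar x$ be a weak partial limit of $(x_{m_l})$. Fix $h_0\in(0,1)$ with $\kappa'(h_0)<0$, and choose indices $i_k$ with $t_{i_k}-P_k\to h_0$. By (11), $\langle u_{i_k},x_{i_k}\rangle\to0$. In (6) and (12) let first $l\to\infty$ and then $k\to\infty$. This gives

$$\langle u_{i_k},\bar x\rangle\to-\tfrac14\,\alpha(\infty)^2\,S_\infty\,\kappa'(h_0)>0,$$

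where $S_\infty=\lim S_k$. Thus $\langle u_{i_k},x_{i_k}-\bar x\rangle<0$ for large $k$. Monotonicity of $A+B$ implies $0\notin(A+B)\bar x$. The sequence therefore has two different weak partial limits, one of which is not a solution. ∎

**Remark 1.** Multiplying $A$ and $B$ by a positive constant and dividing all step sizes by it leaves the iterates unchanged. So the counterexample exists for any prescribed $\lambda_0=\lambda_1$.

## 5. A weaker variant of convergence

In the example above, one weak partial limit is a solution. For moduli close enough to Lipschitz this cannot be avoided. Put

$$\rho(t)=\sup\{\|Jx-Jy\|_*:\ \|x\|,\|y\|\le1,\ \|x-y\|\le t\}.$$

**Theorem 2.** Let $E$ be any 2-uniformly convex and uniformly smooth space. Let (1) be of class $\omega$, where

$$\omega(t)=O(\sqrt t)\ \text{ as }t\to0,\qquad \liminf_{t\to0}\frac{\omega(t)\rho(t)}t=0. \tag{16}$$

Then the sequence generated by Algorithm 1 is bounded, and one of its weak partial limits solves (1). If $\dim E<\infty$, the whole sequence converges to a solution.

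**Proof.** Put $d_n=\|x_n-x_{n-1}\|$, $g_n=\|Bx_n-Bx_{n-1}\|_*$ and $e_n=\lambda_{n-1}g_n$. For a solution $z$ let

$$U_n=D(z,x_n)-2\lambda_{n-1}\langle Bx_n-Bx_{n-1},x_n-z\rangle.$$

Inequality (11) of [1], which uses only monotonicity, gives

$$U_{n+1}\le U_n-D(x_{n+1},x_n)+2e_nd_{n+1}.$$

By Young's inequality, $\tilde U_n=U_n+2\mu e_n^2$ satisfies

$$\tilde U_n\ge\frac{\|x_n-z\|^2}{2\mu},\qquad \tilde U_{n+1}\le\tilde U_n+2\mu e_{n+1}^2-\frac{d_{n+1}^2}{2\mu}.$$

Fix $\tau'\in(\tau,\frac1{2\mu})$ and call $n\ge2$ *bad* if $e_n>\tau'd_n$. For bad $n$ we have $\lambda_n<(\tau/\tau')\lambda_{n-1}$, so $\sum_{\text{bad}}\lambda_{n-1}^2<\infty$. Concavity of $\omega$ gives $g_n\le C(1+d_n)$. Hence $e_n\le C\lambda_{n-1}(1+e_n/\tau')$ for bad $n$, and $\sum_{\text{bad}}e_n^2<\infty$.

Since $2\mu\tau'^2<\frac1{2\mu}$, it follows that $(x_n)$ is bounded, $d_n\to0$, $e_n\to0$, and $D(z,x_n)$ converges.

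Consider the residual

$$w_{n+1}=\frac{Jx_n-Jx_{n+1}}{\lambda_n}+(Bx_{n+1}-Bx_n)-\frac{\lambda_{n-1}}{\lambda_n}(Bx_n-Bx_{n-1})\in(A+B)x_{n+1}.$$

We show that $\liminf\|w_n\|_*=0$. This is clear if $\inf\lambda_n>0$, so let $\lambda_n\to0$. The second term tends to zero. So does the third: when it is nonzero, its norm is $\max\{g_n,\lambda_{n-1}g_n^2/(\tau d_n)\}$, and $g_n^2=O(d_n)$.

Suppose $\liminf\|w_n\|_*>0$. By boundedness of $(x_n)$ and homogeneity of $J$, there are $\eta>0$ and $n'$ with $\rho(d_{n+1})\ge\eta\lambda_n$ for $n\ge n'$. By (16), choose $t>0$ such that

$$0<b:=\frac{2\rho(t)}\eta\le\min\Big\{\lambda_{n'},\frac{\tau t}{L\omega(t)}\Big\}.$$

If $n\ge n'$ and $\lambda_n\ge b$, then $\rho(d_{n+1})>\rho(t)$, so $d_{n+1}>t$. As $t/\omega(t)$ is nondecreasing, the step size rule gives $\lambda_{n+1}\ge b$. By induction this contradicts $\lambda_n\to0$.

So some weak partial limit $z$ is a solution. If $\dim E<\infty$, the convergent sequence $D(z,x_n)$ has a subsequence tending to zero, and hence $x_n\to z$. ∎

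For Hölder moduli in $L_p$, condition (16) is exact.

**Theorem 3.** Let $E$ be an $L_p$ space of dimension at least two, $1<p<2$. Let $\tau\in(0,\frac1{2\mu})$ and $0<\nu\le1$. A solution is among the weak partial limits of Algorithm 1, for every problem of class $t^\nu$ and all initial data, if and only if

$$\nu\ge\tfrac12\quad\text{and}\quad\nu>2-p.$$

Otherwise the iterates can converge in norm to a non-solution, with $A=0$ and $B$ the gradient of a convex function.

**Proof.** In $L_p$ we have $\rho(t)=O(t^{p-1})$ [10], so sufficiency follows from Theorem 2.

For necessity, take $u,\xi\in E^*$ with $\|\xi\|_*=1$, and numbers $a_n>0$ with $a_{n+1}\le(1-2\tau\mu)a_n$. Put

$$s_n=\sum_{i\ge n}a_i,\qquad x_n=J^{-1}(u+s_n\xi),\qquad x_0=x_1.$$

For $n\ge2$ we have $d_n:=\|x_n-x_{n-1}\|\le\mu a_{n-1}$ and $h_n:=\langle\xi,x_{n-1}-x_n\rangle>0$.

Given $\lambda_1$, set $b_1=a_1/\lambda_1$. For $n\ge2$ let $\lambda_n$ be the unique positive root of

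$$\lambda b_{n-1}-\tau d_n-\tau d_n\lambda_{n-1}/\lambda=a_n,$$

and put $g_n=\tau d_n/\lambda_n$ and $b_n=b_{n-1}-g_n$. Then

$$\lambda_nb_n=a_n+\lambda_{n-1}g_n>0, \tag{17}$$

so the recursion continues. The left side of the equation for $\lambda_n$ is increasing in $\lambda$. At $\lambda=\lambda_{n-1}$ it is at least $(1-2\tau\mu)a_{n-1}\ge a_n$, so $\lambda_n\le\lambda_{n-1}$. By (17), Algorithm 1 with $A=0$ generates $(x_n)$ and $(\lambda_n)$ for any $B$ with $Bx_n=b_n\xi$.

From (17) we get $\lambda_nb_n\ge\tau d_n$, and hence $b_{n-1}\le2b_n$. For $n\ge3$ it follows that

$$\frac{g_n}{b_n}\le\frac{\tau d_n}{a_n},\qquad \Big(\frac{g_n}{b_n}\Big)^2\le\frac{\tau d_n}{\lambda_{n-1}b_n}\le\frac{2d_n}{d_{n-1}}. \tag{18}$$

If $\nu<\frac12$, take $u=0$ and require also $a_{n+1}^{1-2\nu}\le a_n$. Then $d_n=h_n=a_{n-1}$, and the second bound in (18) gives $g_n/b_n\le Ch_n^\nu$.

If $\nu=2-p$, work in the copy of $\ell_p^2$ spanned by two normalized indicators of disjoint sets. Take $u=(1,0)$, $\xi=(0,1)$ and $s_n=(1-2\tau\mu)^n$. With $q=p/(p-1)$,

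$$x_n=(1+s_n^q)^{2/q-1}(1,s_n^{q-1}),\qquad d_n\asymp h_n\asymp s_n^{q-1}.$$

The first bound in (18) gives $g_n/b_n\le Cs_n^{q-2}\le Ch_n^\nu$.

In both cases $\sum_{i\ge n}h_i^\nu\le Ch_n^\nu$. Therefore $\sum_{i\ge n}g_i\le Ch_n^\nu$ and

$$b_\infty=b_1\prod_{n\ge2}(1+g_n/b_n)^{-1}>0.$$

Let $\varphi$ interpolate the values $\varphi(\langle\xi,x_n\rangle)=b_n$ linearly, and let it be constant to the right of $\langle\xi,x_1\rangle$. For $s\le\bar s:=\langle\xi,J^{-1}u\rangle$ put $\varphi(s)=\max\{0,b_\infty+s-\bar s\}$.

The function $\varphi$ is bounded and nondecreasing. It is also $\nu$-Hölder. Indeed, it is uniformly $\nu$-Hölder on the individual linear pieces, and the tail bound on $\sum g_i$ controls its increment over all interpolation pieces contained in a given interval.

The operator $Bx=\varphi(\langle\xi,x\rangle)\xi$ has zeros, while $x_n\to J^{-1}u$ and $B(J^{-1}u)=b_\infty\xi\ne0$. A bounded Hölder operator is Hölder with every smaller exponent, so the case $\nu<2-p$ is covered too. ∎

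## 6. Conclusions

In the model spaces, the Lipschitz assumption in the convergence analysis of the adaptive operator extrapolation method cannot be replaced by any weaker modulus of continuity. For solvable problems with $\nu$-Hölder $B$ in $L_p[0,1]$, $1<p<2$, the worst-case behaviour is as follows.

| Exponent | Weak partial limits |
|---|---|
| $\nu=1$ | all are solutions |
| $\frac12\le\nu<1$ and $\nu>2-p$ | at least one is a solution, but another need not be |
| $\nu<\frac12$ or $\nu\le2-p$ | possibly none is a solution |

The failure in the middle range is infinite-dimensional: by Theorem 2, the method converges for these exponents in every $\ell_p^m$.

Two questions remain open. The operator $A$ in Theorem 1 is an abstract maximal monotone extension, and we do not know whether it can be taken to be zero or a normal cone. The construction also uses an isometric copy of Hilbert space, so it does not cover the sequence space $\ell_p$.
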